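# Universality of Mixed Past Posteriors under Markov Switching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixing the current posterior with past posteriors is a known protection against breaks. Its existing guarantees charge for every break, so they do not give universality when breaks have positive frequency. This paper shows that, in that case, the update learns the distribution from which the regimes are drawn. Suppose that at each date, with probability $\rho$, the parameter is redrawn from an unknown distribution, so that $S=\rho T$ breaks are expected in $T$ dates. With $V$ regimes among $N$ candidates, geometric mixing has total Kullback-Leibler risk at most $2\sqrt{SV\ln N}+(V+1)\ln N$ relative to the true law of the observations. The conditional densities are arbitrary, and the result extends to continuous parameter spaces. For $S\geq V\ln N$, no mixing density improves on this bound by more than a constant factor. If past posteriors are passed to a portfolio algorithm instead of being averaged, the risk falls to order $N\ln^2S$ for $S\geq N$. This is within a logarithmic factor of the minimax risk and takes polynomial time, although the likelihood need not be quasi-concave.

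**Key Words:** empirical Bayes, Markov switching, mixing past posteriors, predictive recursion, universal prediction.

**JEL Classification:** C11, C22, C53.

## 1 Introduction

Bayes rule copes badly with breaks, because a concentrated posterior is slow to move. Bousquet and Warmuth (2002) proposed mixing the current posterior with earlier ones, and Sancetta (2007) carried the idea to general parameter spaces. Sancetta's bounds give universality when there are $o(T/\ln T)$ breaks in $T$ dates and the weight $\lambda t^{-\alpha}$ on the past vanishes. That paper also admits $\alpha=0$, advises a small $\alpha$ when breaks are numerous, and asks how different mixing densities compare. However, at $\alpha=0$, or with a number of breaks proportional to $T$, its bounds grow at least linearly. So do their later refinements.

Statistical models of breaks usually do give them positive frequency. In Yao (1984), and similarly in Pesaran et al. (2006), each break draws a new parameter from a common distribution. A forecaster who knew this distribution would shrink towards it. A forecaster who mixes past posteriors shrinks towards an average of earlier beliefs, each of which was itself shrunk towards the wrong target. Does this circular procedure correct itself?

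We show that it does, with no identifiability or ergodicity condition on the observations. There are three reasons. Bayes rule reduces the expected divergence between the correct posterior and the forecaster's by exactly the prediction loss. Averaging cannot increase divergence. Finally, the correct posteriors average to the distribution of regimes. Hence a target that reproduces itself cannot be causing any prediction loss.

We turn this observation into a finite sample bound and prove that its order is the best possible over all mixing densities. The same argument reduces the prediction problem to online portfolio selection, which yields a nearly minimax predictor in polynomial time.

The rest of this section fixes notation. Section 2 gives the results, each followed by a comparison with earlier work. Section 3 contains examples and limitations. The appendix contains the proofs.

### 1.1 Background and Notation

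Let $\mathcal F_t$ be generated by the observations $Z_1,\dots,Z_t$, with $\mathcal F_0$ trivial. A *model* is a known, jointly measurable family of conditional densities $p_\theta(z|\mathcal F_{t-1})$, $\theta\in\Theta$. They may depend on the date and on the whole past. All spaces are standard Borel.

Fix $\rho\in(0,1]$ and a probability measure $\pi$ on $\Theta$, called the *regime distribution*. The hidden parameter $\theta_1$ is drawn from $\pi$. Given $\mathcal F_{t-1}$ and the hidden history up to date $t$, $Z_t$ has density $p_{\theta_t}(\cdot|\mathcal F_{t-1})$. After each date a break occurs with probability $\rho$, independently of the past. At a break $\theta_{t+1}$ is a fresh draw from $\pi$, and otherwise $\theta_{t+1}=\theta_t$. Write $P_\pi$ for the law of the observations, $\mathbb E$ for expectation in this experiment, and $S:=\rho T$.

The forecaster starts from a prior $w=w_0=w_0'$ and computes

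$$p_w(z|\mathcal F_{t-1})=\int p_\theta(z|\mathcal F_{t-1})\,w_{t-1}(d\theta),\qquad w_t'(d\theta)=\frac{p_\theta(Z_t|\mathcal F_{t-1})\,w_{t-1}(d\theta)}{p_w(Z_t|\mathcal F_{t-1})}.$$

If the denominator vanishes with positive probability, the risk is infinite under any convention. *Mixing past posteriors* means setting

$$w_t=\sum_{r=0}^t\lambda_t(r)\,w_r', \tag{1}$$

where the *mixing density* $\lambda_t$ is a nonrandom probability vector. Our upper bounds concern updates of the form

$$w_t=(1-\lambda)w_t'+\lambda m_t,\qquad \lambda\in(0,1], \tag{2}$$

where the *memory* $m_t$ is an $\mathcal F_{t-1}$-measurable probability measure. The infeasible choice $w=m_t=\pi$, $\lambda=\rho$ gives the true predictive density.

Let $D_t(P\|Q)$ be the Kullback-Leibler (KL) divergence between the conditional laws of $Z_t$ given $\mathcal F_{t-1}$. Abbreviate $D_t:=D_t(P_\pi\|P_w)$ and $D_{1,T}:=\sum_{t\le T}D_t$. We call $\mathbb ED_{1,T}$ the risk. The KL divergence of a Bernoulli($\rho$) law from a Bernoulli($\lambda$) law is denoted by $\mathrm{kl}(\rho,\lambda)$.

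**Definition 1** *The prediction $p_w$ is universal under switching at rate $\rho$ if $\sup_\pi\mathbb ED_{1,T}/T\to0$, the supremum being over all probability measures on $\Theta$.*

Taking $\pi$ to be a point mass shows that this includes universality in the absence of breaks.

### 1.2 Covers and Resolvability

A *cover* of $\pi$ is a family of disjoint measurable sets $B_1,\dots,B_V$ with $w(B_v)>0$, $\pi_v:=\pi(B_v)>0$ and $\sum_v\pi_v=1$. Let $\nu_v:=w(\cdot|B_v)$, and let $v_t$ index the set containing $\theta_t$. Define

$$\delta_t:=\mathbb E\int D_t(P_{\theta_t}\|P_\theta)\,\nu_{v_t}(d\theta),\qquad H:=\sum_{v=1}^V\pi_v\ln\frac{\pi_v}{w(B_v)}.$$

The quantity $\sum_t\delta_t-\sum_v\ln w(B_v)$ corresponds to the resolvability term in Sancetta (2007, Theorem 5). In the *finite case*, $\Theta=\{1,\dots,N\}$ and $w$ is uniform. The atoms of $\pi$ then form a cover with $\delta_t=0$ and $H\le\ln N$.

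**Condition 1** *For each $\delta>0$ there is a finite partition of $\Theta$ into sets of positive prior mass such that, for every $\pi$, the cover formed by its sets of positive $\pi$ mass has $\sup_t\delta_t\le\delta$.*

## 2 Universality Results

### 2.1 Geometric Mixing

Let $1>\eta_1\ge\eta_2\ge\dots>0$, $m_1=w$, and

$$m_{t+1}=\frac{\eta_{t+1}}{\eta_t}\left[(1-\eta_t)m_t+\eta_tw_t'\right]+\left(1-\frac{\eta_{t+1}}{\eta_t}\right)w. \tag{3}$$

Together with (2), this is an instance of (1). For constant $\eta_t$, the weights on past posteriors decay geometrically. In the finite case the update takes $O(N)$ operations per date.

**Theorem 1** *Using (2) and (3), for any model, any $\pi$ and any cover of $\pi$,*

$$\begin{aligned}\mathbb ED_{1,T}\le{}&\sum_{t=1}^T\delta_t-\sum_{v=1}^V\ln w(B_v)+\frac{\rho H}{\eta_T}+V\sum_{t=1}^T\frac{\eta_t}{1-\eta_t}\\&+(V-1)\ln\frac{\eta_1}{\eta_T}+T\,\mathrm{kl}(\rho,\lambda).\end{aligned}$$

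*Hence, under Condition 1, the choice $\lambda=\rho$, $\eta_t=(t+1)^{-1/2}$ is universal under switching at rate $\rho$.*

*In the finite case with $N\ge2$, take $\lambda=\rho$ and the constant $\eta$ given by $\eta/(1-\eta)=\sqrt{\rho\ln N/(VT)}$. Then, for every $\pi$ with at most $V$ atoms,*

$$\mathbb ED_{1,T}\le2\sqrt{SV\ln N}+(V+1)\ln N. \tag{4}$$

The update with constant $\eta$ is that of Koolen et al. (2012), in the form found by Robinson and Herbster (2021). For $k\gg V$ shifts, their regret bounds have leading terms $V\ln N+k\ln V+2k\ln(T/k)$. Those bounds hold for arbitrary data and compare with a forecaster who knows the hidden path, so a charge per shift is unavoidable there. Theorem 1 compares with the optimal forecaster who sees only the data, and the charge per break tends to zero.

**Remark 1** *With constant $\eta$ and $\lambda=1-\eta$, we have $w_t=(1-\eta)w_{t-1}+\eta w_t'$. This is Newton's (2002) predictive recursion, whose consistency for independent data was proved by Tokdar et al. (2009) using a KL potential. At $\rho=1$, Theorem 1 then gives, in expectation and up to constants, the bound of Orseau et al. (2017). The last term of (3) is also taken from that paper. The new case is $\rho<1$, where the log-likelihood is no longer concave in $\pi$ (Section 3.2).*

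### 2.2 Uniform Mixing

Update (12) of Sancetta (2007) with $\alpha=0$ is (2) with

$$m_t=\frac1t\sum_{r=0}^{t-1}w_r'. \tag{5}$$

**Theorem 2** *Using (2) and (5) with $\lambda=\rho$, for any model, any $\pi$ and any cover of $\pi$,*

$$\sum_{t=1}^T\frac{\mathbb ED_t}{t+1}\le\sum_{t=1}^T\frac{\delta_t}{t+1}-\frac12\sum_{v=1}^V\ln w(B_v)+\rho H+V.$$

*In particular, in the finite case $D_{1,T}/T\to0$ almost surely and in mean, for every $\pi$.*

Thus the simplest scheme of Bousquet and Warmuth (2002), with a weight on the past that never decreases, asymptotically predicts as well as the true filter.

### 2.3 A Lower Bound for All Mixing Densities

**Theorem 3** *Consider the finite case with $N\ge3$, $2\le V\le N$ and $S\ge V\ln N$. For any mixing densities in (1), possibly depending on $T,\rho,N,V$, there are a model with finitely many outcomes and a $\pi$ with at most $V$ atoms such that*

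$$\mathbb ED_{1,T}\ge\frac1{512}\sqrt{SV\ln N}.$$

In this range (4) is at most $4\sqrt{SV\ln N}$. Geometric mixing is therefore optimal among all mixing densities, up to an absolute constant, jointly in the four parameters. For the present class, this settles the comparison of updates raised in Sancetta (2007, Section 3.4). The proof rests on a dichotomy. A short memory is too noisy when the data reveal the regime, and a long memory is too slow when they are seldom informative.

**Remark 2** *The quadratically decaying density in equation (14) of Sancetta (2007) was proposed as an improvement on uniform mixing. Here the ranking is reversed. For $t\ge\ell$, that density puts mass at most $4/\ell$ on lags of $\ell$ or more. Taking $\rho\ell\ge\max(16,V)$ in Lemma 3 shows that its risk grows at least linearly on a fixed finite model, whatever $\alpha$ and $\lambda$. On the same model, Theorem 2 gives risk $o(T)$.*

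### 2.4 Nearly Minimax Predictions in Polynomial Time

The square root in Theorem 3 is the price of averaging. It can be avoided by using past posteriors differently.

A *portfolio rule* maps nonzero vectors $x_1,\dots,x_{i-1}\in[0,\infty)^N$ to a probability vector $q_i$. It has regret at most $R_n$ if

$$\sum_{i\le j}\ln\langle q,x_i\rangle\le\sum_{i\le j}\ln\langle q_i,x_i\rangle+R_n$$

for all $j\le n$, all sequences and all probability vectors $q$. We use two known rules. The uniformly weighted universal portfolio has $R_n=(N-1)\ln(n+1)$ (Cover and Ordentlich, 1996). The deterministic rule of Jézéquel et al. (2022) has $R_n=O(N\ln(n+N))$ and takes $O(N^2(n+N))$ operations per round, up to logarithmic factors.

In the finite case, fix an integer $\tau\ge1$ and put $n:=\lceil T/\tau\rceil$. Run one copy of the rule on each residue class of dates modulo $\tau$. Thus $q_t$ is computed from those $x_s$ with $s<t$ and $s\equiv t \pmod \tau$. Set

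$$m_t=\frac{nq_t+w}{n+1},\qquad x_t(\theta)=\frac{w_t'(\theta)}{m_t(\theta)}. \tag{6}$$

**Theorem 4** *Consider the finite case with $N\geq 2$.*

*(i) Using (2) and (6), for any model and any $\pi$,*

$$\mathbb ED_{1,T}\le\ln N+\rho\tau(R_n+1)+S(1-\rho)^\tau\ln\big((n+1)N\big)+T\,\mathrm{kl}(\rho,\lambda).$$

*In particular, let $S\ge\max(N,3)$, $\lambda=\rho$ and $\tau=\lceil\rho^{-1}\ln S\rceil$. With either rule above, $\mathbb ED_{1,T}\le CN\ln^2S$ for an absolute constant $C$. With the second rule, each date takes $O(N^2S)$ operations up to logarithmic factors, besides evaluating the $N$ densities.*

*(ii) In the model $Z_t=\theta_t$, every predictor has*

$$\sup_\pi\mathbb ED_{1,T}\ge\frac{N-1}2\ln\frac S{35N}.$$

**Remark 3** *Knowledge of $\rho$ is not needed. For $T\geq2$, some $\lambda\in\{1/T,\dots,(T-1)/T\}$ has $T\,\mathrm{kl}(\rho,\lambda)\le T(\rho-\lambda)^2/[\lambda(1-\lambda)]\le2$. A Bayesian average of the predictors with these $\lambda$ and with $\tau\le T$ therefore adds at most $2+2\ln T$ to the bound. It still runs in polynomial time.*

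A Bayes mixture over $\pi$ has logarithmic risk, but it requires an integral over the simplex whose integrand need not be log-concave. A grid for this integral has size exponential in $N$. Online EM and recursive maximum likelihood for hidden Markov models are cheap, but their analyses concern stationary points of the likelihood (Cappé, 2011, Tadić, 2010). Spectral methods have global guarantees under rank and conditioning assumptions (Hsu et al., 2012). For $\rho<1$ and unrestricted densities, we know of no earlier polynomial time predictor whose risk is polynomial in $N$ and polynomially smaller than $T$.

Interleaving copies of a rule is due to Weinberger and Ordentlich (2002), and Abélès et al. (2024) use delays to neutralize dependence. The new step is the reduction to portfolio selection through Lemma 1. Part (ii) is a standard bound in the manner of Rissanen (1984), included for comparison.

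### 2.5 Recovery of the Regime Distribution

**Condition 2** *$\Theta$ is a compact metric space, $p_\theta(z|\mathcal F_{t-1})=p_\theta(z)$, and the map from $\theta$ to the corresponding law $P_\theta$ is injective and continuous in total variation.*

**Theorem 5** *Suppose Conditions 1 and 2 hold. Use (2) and (3) with $\lambda=\rho<1$ and $\eta_t=(t+1)^{-1/2}$. Then, for every $\pi$ and every continuous $g$,*

$$\frac1T\sum_{t=1}^T\mathbb E\left|\int g\,dm_t-\int g\,d\pi\right|\to0.$$

For independent data, recovery of $\pi$ requires identifiability of mixtures (Tokdar et al., 2009). Here only the individual regimes must be identifiable. For example, take Bernoulli regimes with success probabilities in a compact subinterval of $(0,1)$ and a uniform prior. At $\rho=1$ only the mean of $\pi$ can be learned, while at any $\rho<1$ the memory recovers all of $\pi$.

## 3 Discussion

### 3.1 Remarks on Condition 1

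**Example 1** *Let $Z_t=\mu+\beta Z_{t-1}+\sigma X_t$, with $X_t$ iid standard normal and $Z_0$ fixed. Let $w$ be uniform on a compact box of values $\theta=(\mu,\beta,\sigma)$ on which $|\beta|<1$ and $\sigma>0$. Split each side into $1/h$ equal parts. Within a cell, $D_t(P_\theta\|P_{\theta'})\le Ch^2(1+Z_{t-1}^2)$. Since $\mathbb EZ_t^2$ is bounded uniformly in $t$ and $\pi$, we have $\delta_t=O(h^2)$, and Condition 1 holds.*

*If $\pi$ has $V$ atoms, take $h$ of order $T^{-1/2}$. With a suitable constant $\eta$, Theorem 1 gives risk $O(\sqrt{SV\ln T}+V\ln T)$. For arbitrary $\pi$, taking $h$ of order $T^{-1/7}$ gives $O(T^{5/7}\sqrt{\ln T})$.*

### 3.2 Remarks on the Likelihood

At $\rho=1$ the likelihood is a product of linear functions of $\pi$, so it is log-concave. Persistence destroys this property.

**Example 2** *Let $N=4$ and $\rho=1/2$. Suppose the likelihoods of three successive observations, as functions of $\theta$, are proportional to the indicators of $\{1,3\}$, $\{1,4\}$ and $\{2,4\}$. Summing over the patterns of breaks, the likelihood of $\pi$ is proportional to*

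$$(\pi_1+\pi_3)\pi_4+\pi_1(\pi_2+\pi_4)+(\pi_1+\pi_3)(\pi_1+\pi_4)(\pi_2+\pi_4).$$

*This equals $15/64$ at both $(1/4,3/4,0,0)$ and $(0,0,3/4,1/4)$, and $12/64$ at their midpoint.*

Our updates do not follow the gradient of this function. The gradient involves smoothed probabilities of past regimes, whereas a past posterior is never revised.

### 3.3 Further Remarks

The upper bounds require the data to follow the switching model and do not apply to individual sequences. They also require the break probability to be the same in all regimes. Some restriction on the transitions is to be expected in Theorem 4, since learning general hidden Markov models is as hard as learning parities with noise (Mossel and Roch, 2006). We do not know whether regime dependent break probabilities can be handled, or whether the extra factor $\ln S$ in Theorem 4 can be removed in polynomial time.

## A Appendix: Proofs

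The three lemmata used below are proved in Section A.1. In the upper bounds we may assume that $\mathrm{kl}(\rho,\lambda)$ and the $\delta_t$ are finite.

**Notation 1** *Given a cover, identify $\pi$ with $(\pi_v)_{v\le V}$ and put*

$$a_t(v):=\Pr(\theta_t\in B_v|\mathcal F_t),\qquad b_t(v):=\Pr(\theta_{t+1}\in B_v|\mathcal F_t).$$

*Then $b_0=\pi$ and, for $t\ge1$,*

$$b_t=(1-\rho)a_t+\rho\pi,\qquad\mathbb E(a_t|\mathcal F_{t-1})=b_{t-1},\qquad\mathbb Ea_t=\pi. \tag{7}$$

*For a probability measure $m\ll w$, let*

$$\hat m(v):=w(B_v)\exp\int\ln\frac{dm}{dw}\,d\nu_v.$$

*The map $m\mapsto\hat m(v)$ is concave, because a geometric mean is concave. Jensen's inequality gives $\hat m(v)\le m(B_v)$, with equality if $B_v$ is a singleton or $m=w$.*

*Let $K(a,y):=\sum_va(v)\ln[a(v)/y(v)]$, omitting terms with $a(v)=0$. For a probability vector $a$, disjointness of the $B_v$ shows that $K(a,\hat m)$ is the KL divergence of $\sum_va(v)\nu_v$ from $m$. Finally, define*

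$$\Phi_t(\eta,m):=K(b_t,\hat w_t)+\frac\rho\eta K(\pi,\hat m)-\sum_v\big(1-b_t(v)\big)\ln\hat m(v).$$

*Each of its three terms is nonnegative, and*

$$\Phi_0(\eta,w)=\frac{\rho H}\eta+\sum_v\pi_v\ln\pi_v-\sum_v\ln w(B_v)\le\frac{\rho H}\eta-\sum_v\ln w(B_v). \tag{8}$$

**Proof. [Theorem 1]** Let $m_t^+:=(1-\eta_t)m_t+\eta_tw_t'$ and $\gamma:=\eta_{t+1}/\eta_t$. By (3) and concavity, $\hat m_{t+1}\ge\gamma\hat m_t^++(1-\gamma)\hat w$. Therefore

$$K(\pi,\hat m_{t+1})\le\gamma K(\pi,\hat m_t^+)+(1-\gamma)H,\qquad\ln\hat m_{t+1}\ge\ln\hat m_t^++\ln\gamma.$$

Since $\sum_v(1-b_t(v))=V-1$, it follows that

$$\Phi_t(\eta_{t+1},m_{t+1})\le\Phi_t(\eta_t,m_t^+)+\rho H\left(\frac1{\eta_{t+1}}-\frac1{\eta_t}\right)+(V-1)\ln\frac{\eta_t}{\eta_{t+1}}.$$

Add the expectations of these inequalities for $t<T$ to the inequalities of Lemma 2 for $t\le T$. The potentials telescope. Dropping $\mathbb E\Phi_T(\eta_T,m_T^+)\ge0$ and using (8) gives the general bound.

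For universality, fix $\delta$ and the partition in Condition 1. Then $V$, $H$ and $-\sum_v\ln w(B_v)$ are bounded uniformly in $\pi$, so the bound is $T\delta+O(\sqrt T)$ uniformly in $\pi$. Since $\delta$ is arbitrary, the claim follows. For (4), use $H\le\ln N$ and $1/\eta=1+(1-\eta)/\eta$. ■

**Proof. [Theorem 2]** With $\eta_t=1/(t+1)$, (5) satisfies $m_{t+1}=(1-\eta_t)m_t+\eta_tw_t'$. Multiply the inequality of Lemma 2 by $\eta_t$. Because $\eta\Phi_t(\eta,m)$ is nondecreasing in $\eta$,

$$\eta_t\mathbb ED_t+\eta_{t+1}\mathbb E\Phi_t(\eta_{t+1},m_{t+1})\le\eta_t\mathbb E\Phi_{t-1}(\eta_t,m_t)+\eta_t\delta_t+\frac V{t(t+1)}.$$

Sum over $t$ and use (8) with $\eta_1=1/2$. In the finite case $\sum_t\mathbb ED_t/(t+1)<\infty$, so $\sum_tD_t/(t+1)<\infty$ almost surely. Apply Kronecker's lemma to both series. ■

**Proof. [Theorem 3]** Put

$$s:=\sqrt{\frac{V\ln N}S}\le1,\qquad\ell_0:=\frac V{\rho s}=\frac{Ts}{\ln N},\qquad\ell:=\lceil\ell_0\rceil.$$

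Then $\rho\ell\ge V$, $\ell\le2\ell_0$, $\ell\le T$ and $Ss=\sqrt{SV\ln N}$. With $J_t$ as in Lemma 3, call $t\in\{0,\dots,T-1\}$ *short* if $J_t\le\rho/4$, and *long* otherwise. Date $0$ is long.

If at least $T/2$ dates are short, Lemma 3 gives risk at least $TV/(256\ell)\ge Ss/512$.

Otherwise, at least $T/2$ dates are long. Put

$$\gamma:=\frac{\ln N}{4T},\qquad\varepsilon:=\frac\rho4\left(1-e^{-\gamma\ell}\right).$$

Since $\gamma\ell\ge s/4$ and $1-e^{-s/4}\ge s/5$, we have $\varepsilon\ge\rho s/20$. For each long $t$, independently, mark date $t+1$ with probability $\varepsilon$.

The marks define a model with outcomes in $\{0,1\}$. Parameter $1$ always gives probability one to outcome $1$. Every other parameter gives it probability $1/2$ at marked dates and probability one at the remaining dates. Let $\pi$ be the point mass at $1$, so that all observations equal $1$.

Write $g_t:=w_t'(1)$ and $y_t:=w_t(1)=\sum_r\lambda_t(r)g_r$. At an unmarked date, $g_{t+1}=y_t$. At a marked date,

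$$g_{t+1}=\frac{2y_t}{1+y_t}\le2y_t,\qquad D_{t+1}=\ln\frac2{1+y_t}\ge\frac{1-y_t}2.$$

Let $\mathbf E$ denote expectation over the marks. The mark at $t+1$ is independent of $y_t$.

We claim that $\mathbf Eg_r\le e^{\gamma(r+\ell)}/N$ for all $r\le T$. This holds for $g_0=1/N$. Suppose it holds for $r\le t$. Then $\mathbf Eg_r\le e^{\gamma t}/N$ for all $r\le\max(t-\ell,0)$, so

$$\mathbf Ey_t\le\frac{e^{\gamma(t+\ell)}}N\left[1-J_t\left(1-e^{-\gamma\ell}\right)\right].$$

If $t$ is short, $\mathbf Eg_{t+1}=\mathbf Ey_t$. If $t$ is long, the bracket is at most $1-\varepsilon$ and $\mathbf Eg_{t+1}\le(1+\varepsilon)\mathbf Ey_t$. In both cases the claim holds at $t+1$.

Consequently $\mathbf Ey_t\le e^{2\gamma T}/N=N^{-1/2}$, and

$$\mathbf ED_{1,T}\ge\frac T2\cdot\frac{\rho s}{20}\cdot\frac{1-3^{-1/2}}2\ge\frac{Ss}{512}.$$

Some choice of marks attains at least this value. ■

**Proof. [Theorem 4]** (i) Use the cover by the atoms of $\pi$. On these atoms, the vector $x_t$ of Lemma 1 agrees with that in (6). By Jensen's inequality,

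$$\sum_va_t(v)\ln\frac{\pi_vx_t(v)}{a_t(v)}\le\ln\langle\pi,x_t\rangle.$$

Since $\langle m_t,x_t\rangle=1$, we have $\langle q_t,x_t\rangle\le1+1/n$. Each residue class contains at most $n$ dates. Hence, on every path,

$$\sum_{t=1}^T\ln\langle\pi,x_t\rangle\le\tau(R_n+1).$$

The memory $m_t$ is measurable with respect to $\mathcal G:=\mathcal F_{\max(t-\tau,0)}$. Iterating (7) gives $\mathbb E(a_t|\mathcal G)\ge[1-(1-\rho)^\tau]\pi$. Also $-\ln((n+1)N)\le\ln m_t(v)\le0$. Therefore

$$\mathbb E\sum_v\big(a_t(v)-\pi_v\big)\ln m_t(v)\le(1-\rho)^\tau\ln\big((n+1)N\big).$$

Sum the inequality of Lemma 1 over $t$ and use $K(b_0,\hat w_0)=H\le\ln N$. This proves the bound. For the stated $\tau$, we have $\rho\tau\le1+\ln S$, $S(1-\rho)^\tau\le1$ and $n\le S+1$, which give the remaining claims.

(ii) Let $\tilde\pi$ be the empirical distribution of $Z_1,\dots,Z_T$. It is unbiased. The indicators of $\{Z_s=v\}$ and $\{Z_t=v\}$ have covariance $\pi_v(1-\pi_v)(1-\rho)^{|s-t|}$, so $\mathbb E|\tilde\pi-\pi|^2\le2/S$.

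Draw $\pi$ uniformly from the simplex and use its first $d=N-1$ coordinates. Their differential entropy is $-\ln d!\ge-d\ln d$. By the Gaussian maximum entropy bound applied to $\pi-\tilde\pi$, their conditional entropy given the data is at most $(d/2)\ln[35/(Sd)]$. The mutual information between $\pi$ and the data is thus at least $(d/2)\ln[S/(35d)]$. The average risk of any predictor is at least this mutual information. ■

**Proof. [Theorem 5]** Let $\|\cdot\|$ denote total variation distance. Let $Q_m^j$ be the law of $j$ successive observations when the regime distribution is $m$. Fix integers $n>j$ and condition on $\mathcal F_t$.

Let $P^{t,n}$ be the true conditional law of $(Z_{t+1},\dots,Z_{t+n})$, and $Q^{t,n}$ the law obtained by multiplying the forecaster's predictive densities. The chain rule and Pinsker's inequality give

$$\mathbb E\|P^{t,n}-Q^{t,n}\|\le\left(\frac12\sum_{s=t+1}^{t+n}\mathbb ED_s\right)^{1/2}.$$

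By Theorem 1 and Jensen's inequality, the average of the right side over $t\le T$ tends to zero.

Now consider a switching process that starts from $\theta_{t+1}\sim w_t$ and, at a break after date $s$, draws from $m_s$, computed from its own observations. Its exact filter satisfies (2), so its observations have law $Q^{t,n}$. On every path,

$$\|m_{s+1}-m_s\|\le\eta_s+1-\eta_{s+1}/\eta_s\to0.$$

By coupling, replacing each $m_s$ by $m_t$ therefore changes $Q^{t,n}$ by at most a nonrandom amount that tends to zero with $t$.

Except with probability $(1-\rho)^{n-j}$, a break occurs within the block before its last $j$ dates. Given such a break, the last $j$ observations have law $Q_\pi^j$ in the true process and $Q_{m_t}^j$ in the process with frozen memory. Hence

$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\|Q_{m_t}^j-Q_\pi^j\|\le2(1-\rho)^{n-j}.$$

Letting $n\to\infty$ shows that the left side is zero.

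Put $M_m^j:=\int P_\theta^{\otimes j}\,m(d\theta)$. Conditioning on the pattern of breaks expresses $Q_m^j$ as $(1-\rho)^{j-1}M_m^j$ plus a fixed linear combination of products of the $M_m^i$ with $i<j$. Since $\rho<1$, induction on $j$ gives

$$\frac1T\sum_{t\le T}\mathbb E\|M_{m_t}^j-M_\pi^j\|\to0.$$

The theorem thus holds for $g(\theta)=\prod_{i\le j}P_\theta(A_i)$, for any measurable sets $A_i$. By Condition 2, these functions span an algebra of continuous functions that contains the constants and separates points. The Stone-Weierstrass theorem completes the proof. ■

### A.1 Technical Lemmata

In Lemmata 1 and 2 we use (2) and assume $m_t\ge c_tw$ for nonrandom $c_t>0$. This holds for (3), (5) and (6). It makes $\ln\hat m_t$ and $\ln\hat w_t$ bounded for each $t$.

The first step of Lemma 1 is a form of the relative entropy identity for incorrectly initialized filters (Clark et al., 1999). The last term of $\Phi_t$ plays the role of the Poisson equation corrector in stochastic approximation (Benveniste et al., 1990).

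**Lemma 1** *Let $x_t(v):=\hat w_t'(v)/\hat m_t(v)$. Then*

$$\begin{aligned}\mathbb ED_t+\mathbb EK(b_t,\hat w_t)\le{}&\mathbb EK(b_{t-1},\hat w_{t-1})+\delta_t+\mathrm{kl}(\rho,\lambda)\\&+\rho\,\mathbb E\sum_v\big(a_t(v)-\pi_v\big)\ln\hat m_t(v)+\rho\,\mathbb E\sum_va_t(v)\ln\frac{\pi_vx_t(v)}{a_t(v)}.\end{aligned}$$

**Proof. [Lemma 1]** Given $v_t$, draw $\vartheta$ from $\nu_{v_t}$ independently of everything else. Its law given $\mathcal F_{t-1}$ is $\sum_vb_{t-1}(v)\nu_v$, and its law given $\mathcal F_t$ is $\sum_va_t(v)\nu_v$.

Conditionally on $\mathcal F_{t-1}$, consider the KL divergence of the law of $(\vartheta,Z_t)$ from $w_{t-1}(d\theta)P_\theta(dz|\mathcal F_{t-1})$. Apply the chain rule in both orders and take expectations:

$$\mathbb ED_t+\mathbb EK(a_t,\hat w_t')=\mathbb EK(b_{t-1},\hat w_{t-1})+e_t. \tag{9}$$

Here $e_t$ is the expected divergence of the law of $Z_t$ given $(\mathcal F_{t-1},\vartheta)$ from $P_\vartheta(\cdot|\mathcal F_{t-1})$. The former law is the average of $P_{\theta_t}(\cdot|\mathcal F_{t-1})$ given $(\mathcal F_{t-1},\vartheta)$, so convexity gives $e_t\le\delta_t$. All terms of (9) are nonnegative, and hence finite.

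Next, $\hat w_t\ge(1-\lambda)\hat w_t'+\lambda\hat m_t$ by concavity. By (7) and the log-sum inequality,

$$K(b_t,\hat w_t)\le K(a_t,\hat w_t')+\rho\left[K(\pi,\hat m_t)-K(a_t,\hat w_t')\right]+\mathrm{kl}(\rho,\lambda).$$

The bracket equals

$$\sum_v\big(\pi_v-a_t(v)\big)\ln\frac{\pi_v}{\hat m_t(v)}+\sum_va_t(v)\ln\frac{\pi_vx_t(v)}{a_t(v)}.$$

The term $\sum_v(\pi_v-a_t(v))\ln\pi_v$ has mean zero. Take expectations and use (9). ■

**Lemma 2** *For nonrandom $\eta\in(0,1)$ and $m_t^+:=(1-\eta)m_t+\eta w_t'$,*

$$\mathbb ED_t+\mathbb E\Phi_t(\eta,m_t^+)\le\mathbb E\Phi_{t-1}(\eta,m_t)+\delta_t+\mathrm{kl}(\rho,\lambda)+\frac{V\eta}{1-\eta}.$$

**Proof. [Lemma 2]** Put $k:=\rho(1-\eta)/\eta$ and

$$r_v:=\frac\rho\eta\pi_v+1-b_t(v)=k\pi_v+\rho a_t(v)+\big(1-a_t(v)\big).$$

In passing from $\Phi_{t-1}(\eta,m_t)$ to $\Phi_t(\eta,m_t^+)$, the last two terms of the potential change by

$$\sum_v\big(b_t(v)-b_{t-1}(v)\big)\ln\hat m_t(v)-\sum_vr_v\ln\frac{\hat m_t^+(v)}{\hat m_t(v)}.$$

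Since $m_t$ is $\mathcal F_{t-1}$-measurable, (7) shows that the first sum has expectation $\rho\,\mathbb E\sum_v(\pi_v-a_t(v))\ln\hat m_t(v)$. This cancels the corresponding term in Lemma 1. By concavity, $\hat m_t^+/\hat m_t\ge1-\eta+\eta x_t$. It therefore suffices to prove

$$\sum_v\left[\rho a_t(v)\ln\frac{\pi_vx_t(v)}{a_t(v)}-r_v\ln\big(1-\eta+\eta x_t(v)\big)\right]\le\frac{V\eta}{1-\eta}. \tag{10}$$

For $A,B,u>0$, concavity of the logarithm gives

$$\begin{aligned}(A+B)\ln(1+u)&\ge A\ln\frac{A+B}A+B\ln\frac{u(A+B)}B\\&=B\ln\frac{uA}B+(A+B)\ln\left(1+\frac BA\right)\ge B\ln\frac{uA}B+B.\end{aligned}$$

The resulting inequality also holds for $B=0$ and $u\ge0$. Take $A=k\pi_v$, $B=\rho a_t(v)$ and $u=\eta x_t(v)/(1-\eta)$. Then

$$\frac{uA}B=\frac{\pi_vx_t(v)}{a_t(v)},\qquad r_v\ge A+B,\qquad1-\eta+\eta x_t(v)=(1-\eta)(1+u).$$

The $v$th summand of (10) is thus at most $-\rho a_t(v)-r_v\ln(1-\eta)$. Since $\sum_vr_v=k+\rho+V-1$, the sum is at most

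$$-\rho+(k+\rho+V-1)\frac\eta{1-\eta}=(V-1+\rho)\frac\eta{1-\eta},$$

which proves (10). ■

**Lemma 3** *In the finite case, let $Z_t=\theta_t$ and let $\pi$ be uniform on $V\ge2$ points. Use (1), fix an integer $\ell\ge V/\rho$, and put*

$$J_t:=\sum_{r\le\max(t-\ell,0)}\lambda_t(r).$$

*If $t\ge1$, $J_t\le\rho/4$ and $\mathbb ED_{1,t}<\infty$, then $\mathbb ED_{t+1}\ge V/(128\ell)$.*

**Proof. [Lemma 3]** For $1\le r\le t$, $w_r'$ is almost surely the point mass at $\theta_r$. Each atom $v\ne\theta_t$ has true predictive probability $\rho/V$. With $\varphi(x):=x-1-\ln x\ge0$, it follows that

$$D_{t+1}\ge\frac\rho V\sum_{v\ne\theta_t}\varphi\left(\frac{Vw_t(v)}\rho\right), \tag{11}$$

where the sum is over atoms of $\pi$.

Condition on the break times and on $\theta_t$, and fix an atom $v\ne\theta_t$. Consider the segments between breaks that end at a date in $(t-\ell,t)$. Their regimes are iid uniform on the $V$ atoms. Add $V$ independent dummy regimes with the same law, which receive no weight in $w_t$. Let $n$ be the total number of these regimes, $M$ the number equal to $v$, and $U:=VM/n$. Then $n\ge V$ and, unconditionally, $\mathbb En\le\rho\ell+V\le2\rho\ell$.

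Write $\mathbb E'$ for expectation under our conditioning. Since $M$ is binomial,

$$\mathbb E'U=1,\qquad\sigma^2:=\mathbb E'(U-1)^2=\frac{V-1}n\le1,\qquad\mathbb E'(U-1)^3=\sigma^2\,\frac{V-2}n\le\sigma^2.$$

The current segment contributes nothing to $w_t(v)$. The prior and the segments older than those considered have total weight at most $J_t$, and each gives $v$ expected mass at most $1/V$. By exchangeability of the $n$ regimes,

$$X:=\mathbb E'\left(\frac{Vw_t(v)}\rho\,\Big|\,M\right)=cU+d,\qquad c\ge0,\quad0\le d\le\frac{J_t}\rho\le\frac14.$$

By Jensen's inequality, $\mathbb E'\varphi(Vw_t(v)/\rho)\ge\mathbb E'\varphi(X)$. We show that $\mathbb E'\varphi(X)\ge\sigma^2/16$.

If $c+d\le1/2$, then $\mathbb E'\varphi(X)\ge\varphi(c+d)\geq\varphi(1/2)>1/16$.

Otherwise $c/(c+d)\ge1/2$. As $\varphi$ increases away from $1$,

$$\mathbb E'\varphi(X)=\varphi(c+d)+\mathbb E'\varphi\left(1+\frac c{c+d}(U-1)\right)\ge\mathbb E'\varphi\left(\frac{1+U}2\right).$$

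Using $\varphi(x)\ge(x-1)^2/[2\max(1,x)]$ and then the Cauchy-Schwarz inequality, the right side is at least

$$\frac14\mathbb E'\frac{(U-1)^2}{2+U}\ge\frac{\sigma^4}{4\,\mathbb E'[(U-1)^2(2+U)]}\ge\frac{\sigma^2}{16}.$$

Substituting in (11) and removing the conditioning,

$$\mathbb ED_{t+1}\ge\frac{\rho(V-1)^2}{16V}\,\mathbb E\frac1n\ge\frac{\rho V}{64}\cdot\frac1{2\rho\ell}=\frac V{128\ell}.\qquad■$$
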